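# Loop Decay without String Decay: Limits of Belief Propagation for Projected Entangled Pair States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluster expansions around a belief propagation (BP) fixed point compute the norm of a projected entangled pair state (PEPS) when closed loop corrections decay fast enough. Their extension to observables, due to Midha, Sommers, Tindall and Abanin, also assumes decay of open strings. We show that this assumption cannot be dropped, even when every loop correction is zero and BP converges rapidly. After adding product-state ancillas, every normalized square-lattice PEPS with bounded tensors has a non-injective representation of bounded bond dimension in which BP converges exponentially from all positive-definite messages, all loops vanish, and BP reports any prescribed product state. Consequently, estimating a local observable when all loops vanish is NP-hard under randomized reductions. As a promise problem, it is complete for postselected quantum computation with exactly known success probability. We also construct uniformly injective PEPS with a unique, uniformly attracting fixed point and no loop corrections, yet with a connected correlation $\Omega(1/L)$ at distance $4L$. Conversely, for mirror-symmetric tensors and messages, four kinds of loop on one even torus bound all loops and strings on larger even tori at the same rate.

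## I. Introduction

Projected entangled pair states describe many-body wave functions with few parameters, but extracting predictions from them is hard in the worst case [1], even for well-conditioned tensors [2]. Belief propagation avoids this cost by contracting the network as if it were a tree [3,4]. Its error can be written exactly as a sum over loops [5,6].

Midha and Zhang [7] reorganized this sum into a cluster expansion. They proved convergence when loop corrections decay exponentially at a rate above a constant $c_0$. Midha, Sommers, Tindall and Abanin [8] extended the method to local observables and deduced exponential clustering of correlations. The hypotheses have since been verified for strongly injective PEPS [9]. Reference [10] reviews these developments.

Inserting an observable creates a second kind of excitation: open strings that end on its support. The theorems of Ref. [8] assume that these decay too, whereas the diagnostic measured there is the decay of closed loops. The authors note that one does not strictly imply the other. They ask whether loop decay makes the expansion of an arbitrary local observable converge, and they expect similar decay rates in states with clustering correlations. Removing the string hypothesis is thus a natural way to try to strengthen their results.

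Some obstructions follow from earlier work. A GHZ state on a path has long-range order and no loops. Isometric PEPS [11] have vanishing loop corrections, by an elementary argument given in Sec. S3. They can nevertheless have power-law correlations [12], and Malz and Trivedi showed that their local observables are BQP-complete [13]. These states are all prepared by quantum circuits, and BP on them need not converge in a size-independent time. They leave open whether loop decay restricts the state, whether it allows an efficient quantum algorithm, and whether it suffices when BP converges rapidly.

We answer all three questions negatively, the second assuming $\mathsf{NP}\not\subseteq\mathsf{BQP}$. Up to product-state ancillas, every normalized square-lattice PEPS with bounded tensors has a non-injective representation with rapidly converging BP and no loop corrections (Theorem III.1). This lets us identify the exact complexity of local observables when all loops vanish (Theorem III.2). Clustering also fails for uniformly injective tensors with a unique, uniformly attracting fixed point (Theorem IV.1). Finally, on even tori, mirror symmetry of the tensors and messages closes the gap between loops and strings (Theorem IV.2). Our examples violate string decay, so they are consistent with the formal theorems of Ref. [8].

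Section II fixes notation. Sections III and IV treat local observables and correlation functions, and Sec. V lists open questions. All proofs are in the Supplementary Material.

## II. Tensor network expansions

### A. Setup and notation

A PEPS on a graph $G=(V,E)$ assigns to each vertex a linear map

$$T_v:\bigotimes_{e\ni v}\mathbb C^{D_e}\to\mathcal H_v .$$

Contracting the bonds gives a vector $|\psi\rangle$. The bond dimension is $\max_eD_e$, and $\|T_v\|$ is the operator norm. A family is *uniformly injective* if all its tensors are injective with bounded condition number.

Our examples live on a decorated graph $\hat G$. Each edge $uv$ of $G$ becomes a path $u,r,a,b,v$ with a detour $a,a',b',b$:

```
            a' --- b'
            |      |
u --- r --- a ---- b --- v
```

We call these seven edges a *gadget*, and the four-cycle its *ring*. If $G$ is part of the square lattice, so is $\hat G$. Place the original sites on $4\mathbb Z^2$. For the edge from $(0,0)$ to $(4,0)$, put $r,a,b,a',b'$ at $(1,0),(2,0),(3,0),(2,1),(3,1)$. For vertical edges, exchange the coordinates. Unused sites and bonds have dimension one.

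### B. Belief propagation fixed points

Messages are positive semidefinite matrices $\mu_{v\to w}$. A round of BP updates all of them in parallel by

$$(\mu'_{v\to w})_{ii'}=\operatorname{Tr}\Big[T_v\Big(|i\rangle\langle i'|\otimes\bigotimes_{u\in\mathcal N(v)\setminus\{w\}}\mu_{u\to v}\Big)T_v^\dagger\Big],\tag{1}$$

and then normalizes their traces to one. We write $\star$ for contraction, so that $\mu\star\nu=\sum_{ii'}\mu_{ii'}\nu_{ii'}$. At a fixed point we require $I_{vw}=\mu_{v\to w}\star\mu_{w\to v}>0$.

To *cut* an edge $e=vw$ of the norm network is to replace its identity by $P_e=\mu_{w\to v}\otimes\mu_{v\to w}/I_{vw}$. Each endpoint then receives its incoming message. Cutting every edge gives the BP value $Z_{\rm BP}$.

### C. Loops and strings

For $F\subseteq E$, let $Z^O(F)$ be the network $\langle\psi|O|\psi\rangle$ with all edges outside $F$ cut, divided by $Z_{\rm BP}$. Placing $\mathbb 1-P_e$ on the edges of $F$ gives the excitation weight

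$$Z^O_F=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}Z^O(F').\tag{2}$$

Thus $Z^O_\emptyset=\langle O\rangle_{\rm BP}$. We omit $O$ when it is the identity.

A *loop* is a nonempty connected edge set with no vertex of degree one. A *string* may have such vertices on the support of $O$. The weights $Z_F$ factorize over connected components and vanish unless each component is a loop. The network has *$c$-decay of loops* if $|Z_l|\le e^{-c|l|}$ for every loop $l$. It is *loop-free* if every $Z_l$ vanishes, in which case $\langle\psi|\psi\rangle=Z_{\rm BP}$.

For maximum degree four, the convergence threshold of Refs. [7,8] is $c_0=\log6+\frac12$. Given bounded bond dimension and a fixed point with $c$-decay for some fixed $c>c_0$, the norm can be computed to any fixed relative error in deterministic polynomial time [7].

## III. Local observables

### A. Loop-free representations of arbitrary states

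**Theorem III.1** [Universality]. *Let $G=(V,E)$ be a square-lattice rectangle with sides at least two, or a torus with sides at least three. Let $|\psi\rangle$ be a PEPS on $G$ of norm one, with bond dimension $D$ and $\|T_v\|\le M$ for an integer $M$. Let $|\phi\rangle$ be any normalized product state of the same spins. There is a PEPS on $\hat G$, of bond dimension $O(D^6M^2)$, with a BP fixed point $\mu^*$ such that:*

1. *The state is $|\psi\rangle$ tensored with a product state of ancillas.*
2. *If all initial messages are at least $\lambda\mathbb 1$ with $\lambda>0$, then after $t$ rounds each is within trace distance $C2^{-t/4}$ of its value in $\mu^*$. Here $C$ depends only on $D$, $M$ and $\lambda$.*
3. *The network is loop-free at $\mu^*$.*
4. *For every operator $O$ on the original spins, $\langle O\rangle_{\rm BP}=\langle\phi|O|\phi\rangle$, and $Z^O_F=0$ whenever $0<|F|<7|E|$.*

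The state $|\psi\rangle$ may be a GHZ state or the critical Ising PEPS [14], both of which can be normalized with $M=O(1)$. It may also be uncorrelated. For $|\psi\rangle=|1\cdots1\rangle$ and $|\phi\rangle=|0\cdots0\rangle$, BP returns the opposite magnetization, and all cluster corrections of order below $7|E|$ are zero. Hence the expected agreement between loop and string decay can fail even for product states.

The construction uses two cancellations. The first writes $\psi=\phi-\phi+\psi$ as a direct sum of three networks. A single cut at the fixed point of the first summand removes the other two. The only possible loop is therefore the whole graph, and its weight is $\|\psi\|^2-\|\phi\|^2=0$.

The second cancellation makes this fixed point attract all positive-definite messages. Exact contraction of a ring takes a trace, whereas BP on a ring performs power iteration [15]. We write the identity on each bond as a sum over a ring index, and arrange for power iteration to select the term that projects onto the first summand.

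### B. Algorithmic implications

Theorem III.1 defeats the cluster expansion, but a different algorithm might still exploit loop decay. To address this, fix a sufficiently large constant $D_0$.

**Definition III.1** [The problem $\mathrm{LO}_c$]. *The input is a PEPS on a finite subgraph of $\mathbb Z^2$, a BP fixed point, and a site $o$. Bond and physical dimensions are at most $D_0$, and all entries lie in $\mathbb Q[i]$. It is promised that $c$-decay of loops holds and that $p=\langle\,|1\rangle\langle1|_o\rangle$ is at least $2/3$ or at most $1/3$. The task is to decide which. The value $c=\infty$ means loop-free.*

Morimae and Nishimura [16] defined $\mathsf{postBQP_{FP}}$ by uniform Hadamard–Toffoli circuits with postselection and bounded conditional error. The postselection probability must equal $f(x)/2^{\mathrm{poly}(|x|)}$ for a positive integer $f(x)$ computable in polynomial time.

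The class $\mathsf{AWPP}$ is defined by a ratio $g(x)/f(x)$ that lies in $[2/3,1]$ on yes instances and in $[0,1/3]$ on no instances. Here $f$ is as above, and $g\in\mathsf{GapP}$ is a difference of two $\#\mathsf P$ functions [17]. We use the promise versions of both classes.

**Theorem III.2** [Complexity under loop decay].

1. *$\mathrm{LO}_\infty$ is complete for $\mathsf{postBQP_{FP}}$ under polynomial-time many-one reductions.*
2. *$\mathrm{LO}_\infty$ is $\mathsf{NP}$-hard under randomized reductions, even if the state is promised to be a computational basis state.*
3. *For every fixed $c>c_0$, $\mathrm{LO}_c$ is in $\mathsf{AWPP}$.*

*The hard instances have the convergence property of Theorem III.1, with $D,M=O(1)$.*

Thus no rate of loop decay yields an efficient classical or quantum algorithm for local observables, unless $\mathsf{NP}\subseteq\mathsf{BQP}$.

Part 3 limits how far the lower bound can be raised. Languages in $\mathsf{AWPP}$ give no extra power to $\mathsf{PP}$ as oracles [17]. So for $c>c_0$, the problem is not $\mathsf{PP}$-hard under many-one reductions unless the counting hierarchy collapses. Without a promise on the loops, it is $\mathsf{PP}$-hard [1,2].

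## IV. Correlation functions

### A. Injective states

The tensors in Theorem III.1 are not injective, and the limiting messages have rank one. Neither feature is needed for clustering to fail.

**Theorem IV.1** [Injective counterexample]. *For each $L\ge1$ there is a PEPS on a subgraph of $\mathbb Z^2$ with $O(L^2)$ sites. Away from the boundary it repeats a fixed $4\times4$ unit cell. The following hold with constants independent of $L$:*

1. *The bond dimension is bounded, and the family is uniformly injective.*
2. *BP has exactly one positive semidefinite fixed point. From any initialization, every message is within trace distance $C2^{-t/4}$ of it after $t$ rounds.*
3. *The network is loop-free at that fixed point.*
4. *Two single-site projectors at graph distance $4L$ have connected correlation at least $1/[12(L+1)]$.*

The state is an isometric PEPS that records a noisy run of Gács's fault-tolerant cellular automaton [18]. Using noise for injectivity and fault tolerance to overcome it follows Refs. [13,19].

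The additional step is to hide the information from BP. We split each bond across the two sides of its ring with a random encoding, as in quantum data hiding [20]. Exact contraction recombines the two halves. BP treats them as independent and sees almost pure noise.

For tensors sufficiently close to isometries, Ref. [9] proves uniqueness of the fixed point, rapid convergence, loop decay and clustering. Theorem IV.1 shows that the first three properties do not imply the fourth, even under uniform injectivity.

### B. From loop decay to string decay

Start with one tensor and its four outgoing messages. Extend them to an even torus by giving each neighboring site the complex-conjugated mirror image. We call the result *mirror symmetric* if the messages form a fixed point. An example is a real $C_{4v}$-symmetric tensor with the same real fixed-point message on every leg.

Call a loop on the torus *basic* if it is one of the following:

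- a plaquette;
- a straight winding cycle;
- a winding ladder, consisting of two adjacent straight cycles and all their rungs;
- the whole torus.

**Theorem IV.2** [Finite certificate under mirror symmetry]. *Suppose a mirror-symmetric network satisfies $|Z_l|\le e^{-c|l|}$ for the basic loops of one $L_0\times L_0$ torus, where $c\ge0$ and $L_0\ge4$ is even. Then on every even torus of side $L\ge L_0$,*

$$|Z_F^O|\le(\kappa e^{2c})^{|A|}\,e^{-c|F|}\tag{3}$$

*for every edge set $F$ and every $O=\bigotimes_{v\in A}O_v$ with $\|O_v\|\le1$. The constant $\kappa$ depends only on the tensor and its messages.*

For $A=\emptyset$ this is $c$-decay of all loops. For bounded $A$ it is string decay at the same rate with a constant prefactor, the form assumed in Ref. [8].

The proof applies the chessboard estimate [21] to the BP excitations. Grover [22] recently obtained a different finite-size certificate, which deduces clustering from ratios of PEPS norms when the transfer matrices are Hermitian.

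## V. Discussions

Closed loops control the norm of a PEPS, but without further structure they do not control its observables. A numerical test should therefore examine the strings for the observable of interest, or use a structural hypothesis such as mirror symmetry. In the latter case the test in Theorem IV.2 includes loops that wind around the torus.

Our examples are designed worst cases, and their bond dimensions are large. Two questions remain open. We do not know whether $\mathsf{NP}$-hardness persists for uniformly injective loop-free PEPS. We also do not know whether a single size-independent tensor can have loop decay above $c_0$ on all tori and still violate clustering.

---

# Supplementary Material

## S1. Loop-free representations

This section proves Theorem III.1.

### S1.1 Construction

Set

$$q=D+2,\qquad\theta=\frac1{8q^4(M+2)^2},\qquad\eta=\frac\theta2,\qquad k=\frac{2q}\eta=32q^5(M+2)^2 .$$

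Write $|\phi\rangle=\bigotimes_v|\phi_v\rangle$ with unit vectors $\phi_v$. Enlarge each bond to $\mathbb C^q=\mathbb C|0\rangle\oplus\mathbb C|1\rangle\oplus\mathbb C^D$, and let $\Pi=|0\rangle\langle0|$. At an original vertex of degree $d_v\in\{2,3,4\}$, place

$$B_v=|\phi_v\rangle\langle0|^{\otimes d_v}+\omega_v|\phi_v\rangle\langle1|^{\otimes d_v}+T_v .$$

Here $T_v$ is extended by zero, and $\omega_v=1$ except at one vertex, where $\omega_v=-1$. Then $\|B_v\|\le M+2$, and $B_v$ vanishes unless all its indices lie in the same summand.

In each gadget, the edges $ur$, $ra$ and $bv$ carry $\mathbb C^q$. The detour carries a ring index $s\in\{0,\dots,k+1\}$. The edge $ab$ carries a pair $(s,j)$ with $j$ an index of $\mathbb C^q$. The bond dimension is $q(k+2)=O(D^6M^2)$.

The tensors at $r,a',b'$ are identities. The tensor at $b$ passes $s$ to $b'$ and $j$ to $v$. The only gadget vertex with a nontrivial physical space is $a$, where $\mathcal H_a=\mathbb C|\varnothing\rangle\oplus(\mathbb C^q\otimes\mathbb C^q)$.

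The tensor at $a$ forces its two ring indices to agree. With index $i$ on $ra$ and $(s,j)$ on $ab$, its physical vector is

$$\begin{aligned}w_0(i,j)&=\delta_{i0}\delta_{j0}|\varnothing\rangle,\\ w_1(i,j)&=\eta\,|ij\rangle,\\ w_s(i,j)&=\tfrac1k\big[\delta_{ij}|\varnothing\rangle-w_0(i,j)-w_1(i,j)\big]\qquad(s\ge2).\end{aligned}$$

In particular,

$$\sum_sw_s(i,j)=\delta_{ij}|\varnothing\rangle.\tag{S1}$$

Let $\mu^*$ assign to every directed edge the projector onto its zero index, which is $(0,0)$ on $ab$. At every vertex, fixing all but one bond index to zero forces the last to zero and leaves a unit physical vector. Thus $\mu^*$ is a fixed point of Eq. (1), even without normalization, and $Z_{\rm BP}=1$.

### S1.2 Loop and string weights

**Lemma S1.1.** *The network contracts to $|\psi\rangle\otimes|\varnothing\rangle^{\otimes|E|}$. If the indices on any nonempty set of edges are fixed to zero, it contracts to $|\phi\rangle\otimes|\varnothing\rangle^{\otimes|E|}$.*

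*Proof.* By Eq. (S1), an intact gadget acts as the identity and produces $|\varnothing\rangle$. Since $G$ is connected, all vertices use the same summand. The three choices contribute $\phi-\phi+\psi$.

Consider a gadget with a fixed edge. If some ring edge is fixed, then $s=0$, and the gadget acts as $\Pi$ and produces $|\varnothing\rangle$. Otherwise Eq. (S1) applies and the transmitted index is fixed to zero, with the same result. Connectivity now forces every vertex into the first summand, which contributes $\phi$. ∎

Cutting an edge at $\mu^*$ fixes its index to zero in both bra and ket. Hence $Z^O(F)=\langle\phi|O|\phi\rangle$ for every proper subset $F$ of the edge set $\hat E$, while $Z^O(\hat E)=\langle\psi|O|\psi\rangle$. Equation (2) gives

$$Z^O_F=\begin{cases}\langle\phi|O|\phi\rangle,&F=\emptyset,\\ \langle\psi|O|\psi\rangle-\langle\phi|O|\phi\rangle,&F=\hat E,\\ 0,&\text{otherwise.}\end{cases}$$

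For $O=\mathbb 1$ the second line vanishes too. This proves parts 1, 3 and 4.

### S1.3 Convergence of message passing

Constants in this subsection depend only on $D$, $M$ and $\lambda$.

*Step 1: the iteration is well defined.* Equation (1) is monotone in each input in the positive semidefinite order, and its output trace is bounded by a constant. Initially $\mu^{(0)}\ge\lambda\mu^*$. By induction,

$$\mu^{(t)}\ge\lambda_t\,\mu^*\tag{S2}$$

on every edge, where $\lambda_t>0$ depends only on $t,D,M,\lambda$.

*Step 2: the gadget equations.* At time $t$, denote the messages on $r\to a$, $v\to b$, $a'\to a$ and $b'\to b$ by $\rho_t$, $\sigma_t$, $\alpha_t$ and $\beta_t$. For a density matrix $\rho$, define a positive semidefinite block matrix by

$$R_{ss'}(\rho)_{jj'}=\sum_{ii'}\rho_{ii'}\,\langle w_{s'}(i',j')|w_s(i,j)\rangle .$$

Its blocks satisfy

$$R_{00}=\rho_{00}\Pi,\qquad R_{11}=\eta^2\mathbb 1,\qquad R_{01}=0.\tag{S3}$$

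For $s\ge2$,

$$\operatorname{Tr}R_{ss}\le\sum_{ij}\|w_s(i,j)\|^2\le\frac{2q^2}{k^2}=\frac{\eta^2}2.\tag{S4}$$

A message takes four rounds to circle the ring, so

$$\begin{aligned}(\alpha_{t+4})_{ss'}&\propto(\alpha_t)_{ss'}\;R_{ss'}(\rho_t)\star\sigma_{t+1},\\ (\beta_{t+4})_{ss'}&\propto(\beta_t)_{ss'}\;R_{ss'}(\rho_{t+1})\star\sigma_t.\end{aligned}\tag{S5}$$

The diagonal multiplier is $\rho_{00}\sigma_{00}$ for $s=0$, is $\eta^2$ for $s=1$, and is at most $\eta^2/2$ for $s\ge2$.

The message leaving the ring along $b\to v$ is

$$\tau_{t+2}\propto\sum_{ss'}\gamma_{ss'}R_{ss'}(\rho_t),\qquad\gamma_{ss'}=(\alpha_t)_{ss'}(\beta_{t+1})_{ss'}.\tag{S6}$$

The same formula holds along $a\to r$ with $\rho,\alpha,\beta$ replaced by $\sigma,\beta,\alpha$. Indeed, exchanging $i$ and $j$ in $w_s(i,j)$ amounts to a fixed unitary on $\mathcal H_a$. We write $\tau$ for either message.

*Step 3: the indices $s\ge2$ die out.* For $t\le2$, the matrices $\alpha_t$ and $\beta_t$ are initial messages. For $t=3$, their unnormalized $11$ entries are at least $\lambda$ and $\lambda\eta^2q$, respectively. So the $11$ entries are bounded below for $t\le3$. Equation (S5) then gives

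$$(\alpha_t)_{ss}\le C2^{-t/4}(\alpha_t)_{11}\qquad(s\ge2),$$

and likewise for $\beta_t$. This holds whatever the incoming messages $\rho$ and $\sigma$ are.

In Eq. (S6), put $m_s=\gamma_{ss}\operatorname{Tr}R_{ss}$. Then $m_1>0$, and $m_s\le C2^{-t/2}m_1$ for $s\ge2$. Both $\gamma$ and $R$ are positive semidefinite, so the $(s,s')$ term has trace norm at most $\sqrt{m_sm_{s'}}$. With Eq. (S3), this yields

$$\tau_t=\frac{m_0\Pi+m_1\mathbb 1/q}{m_0+m_1}+O(2^{-t/4}).\tag{S7}$$

After a constant number of rounds, every such message therefore has $\tau_{00}\ge1/(2q)$.

*Step 4: the index $s=0$ takes over.* An original vertex computes each outgoing message from at most three messages of type $\tau$. The unnormalized $00$ entry is the product of their $00$ entries, and the trace is at most $q(M+2)^2$. Hence there is a constant $t_1$ such that

$$(\rho_t)_{00},\ (\sigma_t)_{00}\ge\frac{(2q)^{-3}}{q(M+2)^2}=\theta\qquad(t\ge t_1).$$

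From then on, the multiplier for $s=0$ in Eq. (S5) is at least $\theta^2=4\eta^2$. All other diagonal multipliers are at most $\eta^2$. Equation (S2) bounds the $00$ entries below at times $t_1,\dots,t_1+3$. Therefore

$$(\alpha_t)_{ss}\le C2^{-t/2}(\alpha_t)_{00}\qquad(s\ge1),$$

and likewise for $\beta_t$.

By positivity, $\alpha_t$ and $\beta_t$ are within $O(2^{-t/4})$ of their values in $\mu^*$. Also $m_0\ge\theta\gamma_{00}$, so $m_1/m_0=O(2^{-t})$. Equation (S7) now gives $\tau_t=\Pi+O(2^{-t/4})$.

The other messages on the detour are time shifts of $\alpha$ or $\beta$. Every remaining message is obtained from those already bounded by a constant number of updates, and the normalized update is Lipschitz near $\mu^*$. This proves part 2. ∎

## S2. Complexity of local observables

This section proves Theorem III.2. Whenever we invoke Theorem III.1, we take $|\phi\rangle=|0\cdots0\rangle$. Its construction runs in polynomial time and keeps all entries in $\mathbb Q[i]$.

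### S2.1 Lower bounds

*Hardness for $\mathsf{postBQP_{FP}}$.* We use the circuit-to-PEPS correspondence [1]. Route the circuit with swaps so that gates act on neighboring qubits. Drop the factor $2^{-1/2}$ from each Hadamard, and project the postselected qubit. This gives a PEPS on a rectangle, with constant bond dimension and entries in $\{0,\pm1\}$.

Its squared norm $Q$ is a positive integer. It equals the postselection probability times a known power of two, so it is computable in polynomial time. Write $Q=\sum_jb_j2^j$ in binary, and define

$$|\chi\rangle=\frac1Q\sum_jb_j(1+i)^j|e_j\rangle ,$$

where $e_j$ is the bit string with a single one in position $j$. Then $\|\chi\|^2=1/Q$. Moreover, $\chi$ is a matrix product state of bond dimension two whose entries have modulus at most one.

Append $\chi$ as an extra row and pad to a rectangle. The result has norm one and $D,M=O(1)$. Its output qubit equals one with the circuit's conditional acceptance probability. Theorem III.1 turns it into an instance of $\mathrm{LO}_\infty$.

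*Hardness for $\mathsf{NP}$.* Distinguishing CNF formulas with no satisfying assignment from those with exactly one is $\mathsf{NP}$-hard under randomized reductions [23]. Let $n_{\rm sat}\in\{0,1\}$ be the number of satisfying assignments.

Take a grid with a row for each variable and a column for each clause. Horizontal bonds copy the variable's value. Vertical bonds record whether the clause has been satisfied so far, starting from "no" and required to end at "yes". This closed network has bond dimension two, entries in $\{0,1\}$, and value $n_{\rm sat}$.

Attach the physical vector $|1\rangle-|0\rangle$ at one site $o$ and $|0\rangle$ at the others. A direct sum with $|0\cdots0\rangle$ gives a PEPS of bond dimension three,

$$|\psi\rangle=\big[(1-n_{\rm sat})|0\rangle+n_{\rm sat}|1\rangle\big]_o\otimes|0\cdots0\rangle .$$

This is a computational basis state with $p=n_{\rm sat}$. Theorem III.1 completes the reduction.

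### S2.2 Upper bounds

Rescale the tensors so that their entries lie in $\mathbb Z[i]$. This changes neither $p$ nor the loop weights. Let $y$ encode a physical configuration and one more bit. According to that bit, let $g(y)$ be the real or imaginary part of the amplitude, with $g(y)=0$ for invalid encodings.

The integer $g(y)$ is a sum over bond indices of efficiently computable integers, so $g\in\mathsf{GapP}$. The squared norm is $\mathcal Z=\sum_yg(y)^2$.

*The case $c=\infty$.* The standard normal form for $\mathsf{GapP}$ gives

$$2g(y)=\sum_{z\in\{0,1\}^n}(-1)^{h(y,z)},$$

where $n$ is polynomial and $h$ is computable in polynomial time. Prepare the uniform superposition over $y$ and $z$, and apply this sign. Then apply Hadamards to $z$ and postselect on $z=0$.

The success probability is $4\mathcal Z/2^{|y|+2n}$. Conditioned on success, site $o$ is in state one with probability $p$. Since the network is loop-free, $\mathcal Z=Z_{\rm BP}$, which is computable exactly in polynomial time. Thus $\mathrm{LO}_\infty\in\mathsf{postBQP_{FP}}$.

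*The case $c>c_0$.* The algorithm of Ref. [7] gives a rational number $\tilde Z$ with $\mathcal Z\le\tilde Z\le1.01\mathcal Z$. The quantity $p\mathcal Z$ is a restricted sum of $g(y)^2$, so it is in $\mathsf{GapP}$.

The ratio $x=p\mathcal Z/\tilde Z$ lies in $[0.66,1]$ on yes instances and in $[0,1/3]$ on no instances. The polynomial $3x^2-2x^3$ maps these intervals into $[2/3,1]$ and $[0,1/3]$. It is again a $\mathsf{GapP}$ function divided by an efficiently computable positive integer. Thus $\mathrm{LO}_c\in\mathsf{AWPP}$. ∎

## S3. Injective counterexample

This section proves Theorem IV.1.

### S3.1 Preliminaries

We use two published results.

**Gács's theorem** ([18], with the definitions of its Sec. 2.5). *There are a finite alphabet $S$, a nearest-neighbor rule $\varphi:S^3\to S$, a map $\pi:S\to\{0,1\}$, configurations $\xi_0,\xi_1\in S^{\mathbb Z}$, and $\varepsilon\in(0,1)$ with the following property. Consider any random evolution from $\xi_z$ in which, conditioned on the past, any $n$ specified cells all disobey the rule in the next step with probability at most $\varepsilon^n$. Then every cell, at every time, has $\pi$-value $z$ with probability at least $2/3$.*

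For positive-definite matrices, Hilbert's projective metric is

$$d_H(X,Y)=\log\frac{\lambda_{\max}(Y^{-1}X)}{\lambda_{\min}(Y^{-1}X)}.$$

**Birkhoff's theorem** [25]. *A linear map that preserves positive definiteness does not increase $d_H$. If its image has $d_H$-diameter at most $\Delta$, it contracts $d_H$ by the factor $\tanh(\Delta/4)$.*

We also need a standard random encoding.

**Lemma S3.1.** *For each $D\ge2$ there are a multiple $K$ of $D$ and a unitary $U:\mathbb C^K\otimes\mathbb C^K\to\mathbb C^D\otimes\mathbb C^{K^2/D}$ such that*

$$\tfrac78\le D\operatorname{Tr}\big[(\rho\otimes\mathbb 1)\,U(\alpha\otimes\beta)U^\dagger\big]\le\tfrac98$$

*for all density matrices $\rho,\alpha,\beta$.*

*Proof.* It suffices to treat pure states. Fix three unit vectors and choose $U$ from the Haar measure. The trace is the squared length of the projection of a random unit vector onto a subspace of dimension $K^2/D$. It differs from $1/D$ by more than $1/(16D)$ with probability at most $2e^{-\Omega(K^2/D)}$ [24].

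The trace is 2-Lipschitz in each vector. Passing to nets of mesh $1/(96D)$ therefore costs at most another $1/(16D)$. These nets contain $e^{O(K\log D)}$ triples, so a union bound succeeds for large $K$. ∎

### S3.2 Construction

Let $G$ be the triangle $\{(x,y)\in\mathbb Z^2:x,y\le0,\ x+y\ge-L\}$, with edges directed rightward and upward. The $L+1$ vertices on $x+y=-L$ are *sources*. Every other vertex has two parents. Direct both routes through each gadget from $u$ to $v$. This orientation of $\hat G$ is acyclic.

Let $D=|S|^2$. The vertex $(x,y)$ represents cells $x-y$ and $x-y+1$ at time $x+y+L$. The rule for pairs of cells is

$$f\big((s_1,s_2),(s_3,s_4)\big)=\big(\varphi(s_1,s_2,s_3),\varphi(s_2,s_3,s_4)\big).$$

Ring edges have dimension $K$, and all other edges have dimension $D$. Assign to each vertex a channel from its incoming to its outgoing legs:

- A source writes a specified pair of cells on each outgoing leg.
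- Any other original vertex measures its two inputs and writes their image under $f$ on each outgoing leg.
- The vertices $r,a',b'$ apply the identity.
- The vertex $a$ applies $\rho\mapsto U^\dagger(\rho\otimes D\mathbb 1/K^2)U$.
- The vertex $b$ applies $U$ and traces out $\mathbb C^{K^2/D}$.

A complete gadget then implements the identity channel. Now let each vertex be *faulty* with probability $\delta=\varepsilon^4/12$, in which case it outputs the maximally mixed state.

For the resulting channel with Kraus operators $J_m$, define

$$T_v|i,j\rangle=\sum_m\langle j|J_m|i\rangle\,|m\rangle ,$$

where $i$ and $j$ collect the incoming and outgoing indices. At original vertices use the Kraus operators $\sqrt{\Pr(j|i)}\,|j\rangle\langle i|$, so that the physical label records $(i,j)$.

The matrix $T_v^\dagger T_v$ is the transposed Choi matrix of the channel. Its eigenvalues lie between $\delta/d_{\rm out}$ and $d_{\rm in}$, where $d_{\rm in}$ and $d_{\rm out}$ are the input and output dimensions. This proves part 1. This bound and the next subsection hold for any choice of the sources, including a random one.

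### S3.3 Fixed point and loops

By uniform injectivity, all messages are positive definite with bounded condition number after one round.

Contract the double-layer tensor at $a$ with three density matrices. By Lemma S3.1, the result lies in $K^{-2}[7/8,9/8]$. At $b$ it lies in $D^{-1}[7/8,9/8]$. The noise preserves these bounds, since a faulty vertex gives the midpoint of the interval.

Every message leaving $a$ or $b$ thus has condition number at most $9/7$. By Birkhoff's theorem, these updates contract $d_H$ in each input by the factor

$$\tanh\big(\tfrac12\log\tfrac97\big)=\tfrac18 .$$

All other updates are nonexpanding in each input.

Compare two runs of BP. Let $h_t$ be their largest $d_H$-distance among messages leaving vertices of type $a$ or $b$ at time $t$. Each such message has two inputs, at most one of them from outside the ring. An input from the ring is determined by one earlier message of this kind. An input from outside is determined by at most three. The delays are at most four rounds, so

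$$h_t\le\tfrac18(1+3)\max_{1\le j\le4}h_{t-j}\qquad(t\ge5).$$

Hence $h_t=O(2^{-t/4})$, and the same bound follows for all other messages.

For density matrices, $\|X-Y\|_1\le2(e^{d_H(X,Y)}-1)$. Comparing a run with its own time shift shows that it converges at this rate. Comparing two fixed points shows that they coincide. This proves part 2.

If all messages directed against the orientation are proportional to $\mathbb 1$, trace preservation keeps them so. The unique fixed point therefore has this property.

Given a loop, choose its last vertex $v$ in a topological order. The outgoing edges of $v$ lie outside the loop, so they are cut and feed identities into $v$. By trace preservation, the tensor at $v$ reduces to a multiple of the product of the messages $\mu_{v\to u}\propto\mathbb 1$ on its incoming edges. At least one of these edges carries $\mathbb 1-P_e$, which annihilates that message. This proves part 3.

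### S3.4 Correlations

Measure the physical labels at the original vertices. Define the *value* of a source to be its specified pair. Define the value of any other original vertex to be $f$ of its recorded inputs.

A value equals $f$ of the parents' values unless one of twelve vertices is faulty: the two parents and the ten vertices of the two incoming gadgets. These faults are independent of the values at earlier times. Two vertices at the same time share one of these twelve only if they are consecutive.

Any $n$ cells at one time occupy at least $n/2$ vertices, of which at least $n/4$ are pairwise nonconsecutive. The conditional probability that all $n$ cells disobey the rule is thus at most $(12\delta)^{n/4}=\varepsilon^n$. The triangle is the backward light cone of $(0,0)$ in the same process on the half-plane, so Gács's theorem applies.

Let $O$ be the projector at $(0,0)$ onto labels whose value has $\pi=1$ in its first cell. Let $p_j=\langle O\rangle$ when the first $j$ sources follow $\xi_1$ and the rest follow $\xi_0$. Then $p_0\le1/3$ and $p_{L+1}\ge2/3$. Some $j$ therefore satisfies

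$$p_j-p_{j-1}\ge\frac1{3(L+1)}.$$

Fix this $j$. Let source $j$ choose between $\xi_0$ and $\xi_1$ with a fair coin, and include the coin in its Kraus label. Let $O'$ project onto the coin value one. The two sites are at distance $4L$, and

$$\langle OO'\rangle-\langle O\rangle\langle O'\rangle=\frac{p_j-p_{j-1}}4\ge\frac1{12(L+1)}.$$

This proves part 4. ∎

## S4. Mirror-symmetric networks

This section proves Theorem IV.2.

For a four-leg tensor $X$, fill the even $L\times L$ torus with its conjugated mirror images. Let $\Lambda_L(X)$ be the $L^2$-th root of the contraction. The next lemma is the chessboard estimate [21] in tensor-network form.

**Lemma S4.1.** *The quantity $\Lambda_L(X)$ is nonnegative, nonincreasing in even $L$, and at most the Frobenius norm $\|X\|_2$. For arbitrary tensors $X_v$ on the torus,*

$$\big|\star_vX_v\big|\le\prod_v\Lambda_L(X_v).$$

*Proof.* Let $Y_1,\dots,Y_L$ be the row transfer matrices. Hölder's inequality for Schatten norms gives

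$$|\operatorname{Tr}(Y_1\cdots Y_L)|\le\prod_i\|Y_i\|_L .$$

The number $\|Y_i\|_L^L=\operatorname{Tr}(Y_iY_i^\dagger)^{L/2}$ is the network obtained by reflecting row $i$ into every row. Applying Hölder's inequality to the columns of that network proves the estimate.

On an $L\times L'$ torus, the reflected network of $X$ equals $\|Y\|_{L'}^{L'}$, where $Y$ is a row of length $L$. It is nonnegative, and its $LL'$-th root is nonincreasing in $L'$. Exchanging rows and columns gives monotonicity in $L$. Finally, repeated use of the Cauchy–Schwarz inequality bounds the contraction by the product of the Frobenius norms. ∎

Rescale each message to have Frobenius norm one. Opposite messages on an edge are complex conjugates, so $I_{vw}=1$. Rescale the PEPS tensor $T$ so that its double layer $\mathbb T$, contracted with the four incoming messages, equals one. Then $Z_{\rm BP}=1$. Put $\kappa=\|T\|_2^2$.

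On each leg, let $\Pi_\mu$ be the orthogonal projector onto the outgoing message $\mu$. For vectors $x,y$ at the two ends of an edge,

$$(\Pi_\mu x)\star(\Pi_{\bar\mu}y)=(x\star\bar\mu)(\mu\star y),\qquad(\Pi_\mu x)\star\big((\mathbb 1-\Pi_{\bar\mu})y\big)=0 .$$

Thus inserting $P_e$ amounts to applying these projectors at both ends. Inserting $\mathbb 1-P_e$ amounts to applying their complements at both ends.

For a set $J$ of legs, let $\mathbb T^J$ be $\mathbb T$ with $\mathbb 1-\Pi_\mu$ applied on $J$ and $\Pi_\mu$ on the other legs. Then

$$Z_F=\star_v\mathbb T_v^{J_v},$$

where $J_v$ is the set of edges of $F$ at $v$.

We have $\Lambda_L(\mathbb T^\emptyset)=1$. If $|J|=1$, the fixed-point equation gives $\mathbb T^J=0$. If $|J|\ge2$, reflecting $J$ across the $L_0\times L_0$ torus gives $|J|L_0^2/2$ edges, which form vertex-disjoint basic loops:

- two adjacent legs give plaquettes;
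- two opposite legs give straight cycles;
- three legs give ladders;
- four legs give the whole torus.

Weights factorize over components, so the hypothesis and Lemma S4.1 yield

$$\Lambda_L(\mathbb T^J)\le\Lambda_{L_0}(\mathbb T^J)\le e^{-c|J|/2}.$$

At a site of $A$, the double-layer tensor is $T^\dagger O_vT$. Its Frobenius norm is at most $\kappa$, and orthogonal projections do not increase it. Since $\sum_v|J_v|=2|F|$ and $|J_v|\le4$, Lemma S4.1 gives

$$|Z_F^O|\le\kappa^{|A|}\prod_{v\notin A}e^{-c|J_v|/2}\le\kappa^{|A|}e^{-c(|F|-2|A|)},$$

which is Eq. (3). ∎
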